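# Asymptotic Optimality of Inventory Projection in Dual-Sourcing Systems with Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Projected Expedited Inventory Position (PEIP) policy for periodic review dual-sourcing systems, assuming only that demand has a finite mean. For long regular lead times, its relative optimality gap vanishes uniformly over all demand distributions, even if the expediting premium grows sublinearly with the lead time. In the high service regime, it is asymptotically optimal for every demand distribution if the premium does not exceed the shortage cost, even if the lead time grows sublinearly with the premium. This threshold is exact: at every larger non-trivial cost ratio, asymptotic optimality fails for a light-tailed demand distribution.

*Keywords:* dual-sourcing; projection policies; asymptotic optimality; distribution-free guarantees

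## 1. Introduction

Many firms buy the same product from a slow, cheap supplier and from a fast, expensive one. When the two lead times differ by more than one period, optimal orders depend on the whole pipeline and are impractical to compute. Firms therefore use heuristic policies, and would like to know when these are close to optimal.

Moradi et al. (2026) propose the PEIP policy. It expedites up to a fixed level and uses regular orders to hold the expected future expedited inventory position at a target. Write $l$ for the lead time difference, $h$ and $p$ for the holding and shortage costs, and $c$ for the expediting premium. They prove that the best PEIP policy is asymptotically optimal in two regimes. In the first, $l\to\infty$ with the costs and a finite-variance demand distribution held fixed. In the second, $c$ and $p$ grow proportionally, the lead times are fixed, and lead time demand is bounded or has a sublinear mean residual life.

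We strengthen both results. Let $C^P$ and $C^*$ be the cost-rates of the best PEIP policy and of an optimal policy. Our contributions are as follows.

1. There is an absolute constant $K$ such that, for all lead times, costs and finite-mean demand distributions,
$$\frac{C^P}{C^*}\le 1+K\Big(1+\frac hp\Big)\min\Big\{1,\frac{h+c}{hl}\Big\}^{1/7}$$
(Theorem 1). The lead time needed for a given accuracy thus does not depend on demand. By contrast, the Tailored Base-Surge (TBS) policy, on which the earlier proof rests, has an infinite worst-case ratio at every lead time.
2. For a fixed ratio $c/p\le1$, PEIP is asymptotically optimal for every finite-mean demand distribution whenever $c/l\to\infty$. This follows from an explicit non-asymptotic bound. For fixed lead times and subexponential demand, including Pareto demand, every ratio is allowed (Theorems 2 and 3).
3. For every ratio $1<c/p<l$, asymptotic optimality fails for a demand distribution with exponential moments (Theorem 4).

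Section 2 reviews related work and Section 3 gives the model. Section 4 proves a comparison principle for PEIP, which we apply to the two regimes in Sections 5 and 6. Section 7 concludes.

## 2. Positioning in the Literature

Xin and Goldberg (2018) show that TBS is asymptotically optimal for long lead times. Chen et al. (2026) obtain an exponential rate, and Moradi et al. (2026) derive one for PEIP. These rates depend on the demand distribution and the costs. For one fixed distribution and fixed costs they are eventually better than our polynomial rate, which is instead uniform.

Hu (2027) proves that the better of the capped base-surge and dual-index families is always within $e/(e-1)$ of optimal, and that neither dual-index nor TBS policies have a uniform guarantee. That factor is better than ours at moderate lead times, but it does not tend to one. Tong and Xu (2026) give asymptotic factors for Poisson demand when $c$ and $l$ grow proportionally.

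For lost sales, van Jaarsveld and Arts (2024) introduce inventory projection, and Moradi et al. (2025) treat an iterated limit in lead time and penalty under a third moment. Tong and Xu (2026) report that a preprint of Yuan, Guan and Jiang obtains an exponential rate. The mean residual life condition originates with Huh et al. (2009). It makes the optimal cost insensitive to constant factors in the penalty, so crude bounds suffice. Without it, shortages must be counted exactly to first order.

Several of our tools have precedents. The comparison systems in Proposition 1 are variants of capped and vector base-stock policies (Xin 2021, Sheopuri et al. 2010). Lemma 1 combines a backorder comparison in the style of van Jaarsveld and Arts (2024) with the usual newsvendor relaxation (see Hu 2027). Lemma 2 is related to the finite-window bound of Xin and Goldberg (2016), the dual approach of Chen et al. (2026), and the convex-order arguments of Tong and Xu (2026). Lemma 5 inverts a convex kernel using Hardy's inequality, an idea from Volterra equations (Shea and Wainger 1975).

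## 3. Notation and Problem Formulation

Demands $D_t$, $t\in\mathbb Z$, are i.i.d., non-negative and non-constant, with finite mean $\mu$. Excess demand is backlogged. The lead times are integers $0\le l^e<l^r$, and we put $l=l^r-l^e$ and $n=l^e+1$. The costs $h,p,c$ are positive and the regular price is normalized to zero. We assume $c<pl$, since otherwise regular sourcing alone is optimal (Sheopuri et al. 2010).

For any sequence, $A(s,t]=\sum_{s<u\le t}A_u$, and $A(I)$ is its sum over an interval $I$ of periods. Let
$$X_t=D_t-\mu,\qquad \mathbf X^k=X(0,k],\qquad \mathbf D^k=D(0,k],\qquad \sigma_k=E|\mathbf X^k|.$$
The sequence $\sigma_k$ is non-decreasing, subadditive and unbounded. The letter $K$ denotes absolute constants that may change from line to line.

Let $\mathcal F_t$ be the information available once $D_t$ is observed, and write $E_t=E[\,\cdot\mid\mathcal F_t]$. Let $e_t\ge0$ be the expedited order placed at that moment. Let $\mu+a_t$ be the regular order placed $l$ periods earlier, so that $a_t$ is $\mathcal F_{t-l}$-measurable. The expedited inventory position is net inventory plus all orders due within the expedited lead time. Denote its value after ordering by $n\mu+Y_t$. Then $Y_t=Y_{t-1}+a_t-X_t+e_t$, and so
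$$Y_{s+l}=Z_s-X(s,s+l]+e(s,s+l],\tag{1}$$
where $Z_s=Y_s+a(s,s+l]$ is $\mathcal F_s$-measurable. The cost-rate of a policy is
$$C=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE[ce_t+G(Y_t)],\qquad G(y)=E\big[h(y-\mathbf X^n)^++p(\mathbf X^n-y)^+\big].$$
Its infimum over non-anticipating policies is $C^*>0$. Note that $G(y)\ge\max\{hy,-py\}$.

To handle non-stationary policies, fix a Banach limit and let $\langle A\rangle$ be its value on the sequence $T^{-1}\sum_{t\le T}EA_t$. This time average is linear, monotone and shift invariant, and it satisfies Jensen's inequality. A *benchmark* is any policy with finite cost-rate $C$. For a benchmark we write $\lambda=\langle e\rangle$ and $\bar y=\langle Y\rangle$, so that
$$c\lambda+\langle G(Y)\rangle\le C.\tag{2}$$

We use Harris's inequality, which says that non-decreasing functions of independent variables are non-negatively correlated. We also need a maximal inequality. Since $P(\mathbf X^j<-\sigma_l)\le\frac12$ for $j\le l$, stopping at first passage gives $P(\max_{k\le l}\mathbf X^k>x+\sigma_l)\le2P(\mathbf X^l>x)$ for $x\ge0$. Hence
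$$E\Big(\max_{0\le k\le l}\mathbf X^k-\sigma_l-x\Big)^+\le2E(\mathbf X^l-x)^+,\qquad E\max_{0\le k\le l}\mathbf X^k\le2\sigma_l.\tag{3}$$
The same holds for $-X$.

## 4. The Projected Expedited Inventory Position Policy

### 4.1. Order Placement Rules

A PEIP policy has an order-up-to level $S^e\in\mathbb R$, measured relative to $n\mu$, and a projected overshoot $V>0$. It sets $Y_t=S^e+O_t$, where
$$O_t=(O_{t-1}+a_t-X_t)^+,\qquad e_t=(X_t-O_{t-1}-a_t)^+,$$
and it chooses $a_t$ so that $E_{t-l}O_t=V$.

Moradi et al. (2026, Proposition 1 and Lemma 3) show that the target, once attainable, remains attainable with non-negative orders. They also show that the state then stays in a compact set and converges to a unique stationary law. We work with the stationary process. Its cost-rate is $c\Lambda(V)+EG(S^e+O_t)$, where $\Lambda(V)=Ee_t=-Ea_t$. The infimum over $S^e$ and $V$ is $C^P$.

### 4.2. Comparison Results

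The first result rests on an extremal property: PEIP expedites no more than any system whose projected overshoot never exceeds $V$.

**Proposition 1.** *Let $f:\mathbb N_0\to\mathbb R$ be subadditive with $f(0)=0$. Let $\Psi_T$ be the maximum of $\sum_i[X(I_i)-f(|I_i|)]$ over possibly empty families of disjoint intervals $I_i\subset(0,T]$ of length at least $l$. If $V>0$ and $V\ge E\max_{0\le k\le l}[f(k)-\mathbf X^k]$, then*
$$\Lambda(V)\le\liminf_{T\to\infty}E\Psi_T/T.$$

*Proof.* Define $N_t$ like $\Psi_t$, but also allow an initial interval $(0,k]$ of any length. Then $N_t$ is non-decreasing and $E(N_t-\Psi_t)$ is bounded. Moreover,
$$N_t=\max\{N_{t-1},X(0,t]-A_t\},\qquad A_t=\min_{0\le s\le(t-l)^+}\{X(0,s]-N_s+f(t-s)\}.$$
Thus $O'_t=A_t-X(0,t]+N_t$ satisfies $O'_t=(O'_{t-1}+A_t-A_{t-1}-X_t)^+$.

Let $t\ge l$. Subadditivity gives $A_t-A_{t-k}\le f(k)$, and the choice $s=t-l$ gives $O'_{t-l}+A_t-A_{t-l}\le f(l)$. Unrolling the recursion $l$ times yields $O'_t\le\max_{0\le k\le l}\{f(k)-X(t-k,t]\}$. Hence $E_{t-l}O'_t\le V$.

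For the PEIP system, put $H_t=e(0,t]-N_t-l\mu-|f(l-1)|$. Since $e_u\le D_u$, we have $H_{l-1}\le0$. For $t\ge l$, the variable $H_t-(O_t-O'_t)$ is $\mathcal F_{t-l}$-measurable, so
$$H_t-E_{t-l}H_t=O_t-O'_t-(V-E_{t-l}O'_t)\le O_t.$$
Suppose that $H_{t-1}\le0$. Then $H_t>0$ forces $e_t>0$, and hence $O_t=0$. Therefore $H_t^+\le\mathbf 1\{O_t=0\}\,E_{t-l}H_t^+$. Because $V>0$, we have $P(O_t=0\mid\mathcal F_{t-l})<1$, so taking $E_{t-l}$ gives $H_t\le0$. By induction $EH_T\le0$ for all $T\ge l$, which proves the claim. ∎

**Lemma 1.** *Let $\phi$ be convex and $\gamma$-Lipschitz.*

*(a) Under PEIP, $E\phi(O_t)\le E\phi(V-\mathbf X^l)$.*

*(b) If $\phi$ is non-increasing, every benchmark satisfies $E\phi(\bar y-\mathbf X^l)\le\langle\phi(Y)\rangle+\gamma l\lambda$.*

*Proof.* (a) Let $M_u=E_uO_t$ for $t-l\le u\le t$. Given $\mathcal F_{u-1}$, the increment $d=M_u-M_{u-1}$ is a centered, non-increasing, 1-Lipschitz function of $X_u$. Hence $-X_u-d$ is also centered and non-increasing. Convexity and Harris's inequality give
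$$E_{u-1}[\phi(M_{u-1}-X_u)-\phi(M_u)]\ge E_{u-1}[\phi'_+(M_u)(-X_u-d)]\ge0.$$
The function $y\mapsto E\phi(y-X_u)$ is again convex and Lipschitz, so we may iterate down to $M_{t-l}=V$.

(b) By (1), $\phi(Y_{s+l})\ge\phi(Z_s-X(s,s+l])-\gamma e(s,s+l]$ and $EZ_s\le EY_{s+l}$. Apply Jensen's inequality to $Z_s$, and then to the time average. ∎

## 5. Asymptotic Optimality for Long Regular Lead Times

A TBS policy places a constant regular order and expedites up to a fixed level. We first note that no uniform result can come from a comparison with TBS.

**Proposition 2.** *For any fixed costs and lead times, the ratio of the best TBS cost-rate to $C^*$ is unbounded over two-point demand distributions.*

*Proof.* Let $P(D=0)=q$ and $P(D=1)=1-q$, with $q\downarrow0$. Regular sourcing with base-stock level $l^r+1$ costs $h(l^r+1)q$.

Consider a constant order $1-\delta$. If $\delta\ge\sqrt q$, a finite cost-rate requires expediting costs of at least $c(\sqrt q-q)$. Otherwise let $k=\lfloor1/(2\sqrt q)\rfloor$. Then $Y_{t+k}-Y_t\ge\frac12$ whenever one of the $k$ intervening demands is zero, which has probability at least $kq/2$. So $\langle|Y|\rangle\ge kq/8$. In both cases the cost is at least of order $\sqrt q$. ∎

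### 5.1. Bounds in Terms of a Finite Random Walk

For $\theta\ge0$, define
$$S_k=-\mathbf X^k-k\theta,\qquad W_j=\max_{0\le k\le j}S_k,\qquad w_j=w_j(\theta)=EW_j.$$
Also let $U_0=0$ and $U_j=(U_{j-1}-\theta-X_j)^+$. By time reversal, $(U_j,\mathbf X^j)$ and $(W_j,\mathbf X^j)$ have the same law.

**Lemma 2.** *Every benchmark satisfies:*

*(a) $\min_yEG(y+W_l)\le\langle G(Y)\rangle$ for every $\theta\ge\lambda$;*

*(b) $w_l(\lambda)\le3C/\min\{h,p\}$.*

*Proof.* Let $g$ be bounded and non-decreasing with $Eg(W_l)=0$, and put $m_j=-Eg(W_{l-j})\ge0$. Then $E_jg(U_l)\ge-m_j$, with equality when $U_j=0$. Let $g_{s+l}$ denote $g(U_l)$ computed from the demands in $(s,s+l]$. It is centered and independent of $Z_s$. Multiplying (1) by $g_{s+l}$, averaging over time and using $\lambda\le\theta$, we get
$$\langle gY\rangle\ge-E[g(W_l)\mathbf X^l]-\theta\sum_{j=1}^lm_j.\tag{4}$$

(a) Write $U_j=U_{j-1}-\theta-X_j+\ell_j$. Then $\ell_j>0$ only if $U_j=0$, and $E\ell_j=\theta+w_j-w_{j-1}\ge\theta$. Hence
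$$E[g(W_l)W_l]=-E[g(W_l)\mathbf X^l]-\sum_jm_jE\ell_j\le\langle gY\rangle.$$
Let $y^*$ be a minimizer. Take for $g$ a convex combination of the one-sided derivatives of $G(y^*+\cdot)$ with $Eg(W_l)=0$. The subgradient inequality gives
$$\langle G(Y)\rangle\ge EG(y^*+W_l)+\langle gY\rangle-E[g(W_l)W_l]\ge EG(y^*+W_l).$$

(b) Take $\theta=\lambda$, $x>0$ and $g=\mathbf 1\{\cdot>x\}-P(W_l>x)$. Let $\tau$ be the first $k$ with $S_k>x$. Then $\sum_jm_j=E[\tau;\tau\le l]$, so the right side of (4) equals $E[S_\tau;\tau\le l]\ge xP(W_l>x)$. The left side is at most $\langle|Y|\rangle\le\Delta:=C/\min\{h,p\}$. Thus $W_l$ has a median $\nu\le2\Delta$. By (a), $E|W_l-\nu|\le E|W_l+y^*|\le\Delta$. ∎

**Lemma 3.** *(a) If $w_l(\theta)\le1$, $V\ge w_l(\theta)$ and $V>0$, then $\Lambda(V)\le\theta+25(\sqrt{\theta/l}+1/l)$.*

*(b) For $x\ge0$, $\Lambda(3x+5\sigma_l)\le4E(\mathbf X^l-x)^+/l$.*

*Proof.* Divide time into blocks of $l$ periods.

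(a) Use Proposition 1 with $f(k)=-\theta k$. The value of a family of intervals is $X(0,T]+\theta T$ plus the sum of $-X(I)-\theta|I|$ over the gaps $I$ that it leaves. Distinct gaps are separated by at least $l$ periods, so each block meets at most one gap. Hence $\Lambda(V)\le\theta+ER/l$, where $R=\max_{j\le l}U_j$.

For $1\le m\le l$, put $x=(m-1)\theta/2+8l/m$, and let $\tau$ be the first $j$ with $U_j>x$. We have $E[U_{\tau+i};\tau\le l]\ge E[U_\tau-i\theta;\tau\le l]$. Summing over $0\le i<m$ and using $w_{2l}\le2w_l\le2$ gives
$$mE[U_\tau-(m-1)\theta/2;\,\tau\le l]\le\sum_{j=1}^{2l}w_j\le4l.$$
In particular $P(\tau\le l)\le\frac12$. On this event, $R$ is at most $U_\tau$ plus an independent copy of $R$. So $ER\le x+4l/m+ER/2$, that is, $ER\le(m-1)\theta+24l/m$. Choose $m=\min\{l,\lceil\sqrt{l/\theta}\rceil\}$.

(b) Use $f(k)=3bk/l$ with $b=x+\sigma_l$. The condition on $V$ holds by (3). An interval $I$ of length at least $l$ meets at most $3|I|/l$ blocks, each in a prefix or a suffix. Charging $b$ to each piece gives $\Lambda\le(2/l)E(\max_{k\le l}\mathbf X^k-b)^+$, and (3) applies. ∎

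Lemmas 1(a) and 3(b), with $V\to\infty$ and $S^e+V$ fixed, show that $C^P$ is at most the optimal cost of regular sourcing alone. Allowing $S^e=-\infty$, as Moradi et al. (2026) do, therefore does not change $C^P$.

It remains to control the distribution of the overshoot. The next two lemmas serve this purpose.

**Lemma 4.** *Let $w_l(\lambda)\le1$ and $\theta=\lambda+\delta$ with $\delta>0$. Suppose that $\max\{1,1/\delta\}\le\varepsilon^6l$, where $\varepsilon$ is below a sufficiently small absolute constant. Put $\eta=\varepsilon^{5/2}$ and $m=\lceil\eta l\rceil$. The walk with parameter $\theta$ has the following properties.*

*(a) $P(W_l\le\varepsilon)\ge\varepsilon/10$.*

*(b) There is an index $J\in\{0,\dots,l-m\}$, determined by $S_1,\dots,S_{l-m}$ and independent randomization, such that $P(J=k)$ is non-increasing in $k\ge1$, $EJ\le1/\delta$, and $ES_J\ge w_l(\theta)-K\eta$.*

*Proof.* Put $j_0=\varepsilon^6l$, and let $J^*$ be the first maximizer of $S_k$ on $[0,l]$. Since $E\max_{k\le l}(S_k+k\delta)\le1$,
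$$EJ^*\le1/\delta\le j_0,\qquad P\Big(\max_{j\le k\le l}S_k>0\Big)\le j_0/j.\tag{5}$$

(a) Let $q=P(W_{\lfloor l/2\rfloor}\le\varepsilon)$. Stopping at the first passage above $i\varepsilon$ shows that
$$P(i\varepsilon<W_l\le(i+1)\varepsilon,\ J^*\le l/2)\le q,\qquad i\ge1.$$
Also $P(W_l\le\varepsilon)\le q$, $P(W_l\le4)\ge\frac34$ and $P(J^*>l/2)\le2\varepsilon^6$. Hence $\frac34-2\varepsilon^6\le\lceil4/\varepsilon\rceil q$. Finally, $P(W_l\le\varepsilon)\ge q-2\varepsilon^6$.

(b) Let $\mathcal R_k=\{S_k>S_j\text{ for }0\le j<k\}$, $b_k=E[S_k;\mathcal R_k]$ and $\beta_j=P(W_j=0)>0$. By time reversal, $P(\mathcal R_k)=P(S_1,\dots,S_k>0)$ is non-increasing. Decomposing at the first maximizer gives $w_i=\sum_{k=1}^ib_k\beta_{i-k}$.

If the first maximizer on $[0,l-m]$ is $k\ge1$, set $J=k$ with probability $\beta_l/\beta_{l-m-k}$. In all other cases set $J=0$. Then $J\le J^*$, $P(J=k)=\beta_lP(\mathcal R_k)$ for $1\le k\le l-m$, and $ES_J=\beta_l\sum_{k\le l-m}b_k\le1$. Averaging the formula for $w_i$ over $l-2m<i\le l-m$ gives
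$$w_{l-2m}\le ES_J+\frac1m\sum_{j=0}^l\Big(\frac{\beta_j}{\beta_l}-1\Big).\tag{6}$$

We use the identities of Sparre Andersen and Spitzer (Feller 1971, Chapters XII and XVIII):
$$i\beta_i=\sum_{j=0}^{i-1}\beta_jP(S_{i-j}\le0),\qquad w_i=\sum_{k=1}^i\frac{ES_k^+}k.$$
By Harris's inequality and (5), $\beta_l\ge\beta_j(1-j_0/j)$. So $\beta_j/\beta_l-1\le2j_0/j$ for $j\ge2j_0$. With $i=\lceil4j_0\rceil$, the first identity and (5) give $\sum_{j<2j_0}\beta_j\le2i\beta_i\le4i\beta_l$. The last term of (6) is therefore at most $Kj_0\log(1/\varepsilon)/m\le K\eta$. The second identity gives $w_l-w_{l-2m}\le2m/(l-2m)\le K\eta$. ∎

**Lemma 5.** *Let $(x_t)_{t\in\mathbb Z}$ be stationary and integrable. Let $J\in\{0,\dots,L\}$ be independent of it, with $P(J=k)$ non-increasing in $k\ge1$. Put $r_t=\sum_kP(J=k)\,x(t-k,t]$. Then*
$$E\big|x(t-J,t]\big|\le K\log^2(2L)\,E|r_t|.$$

The proof is in Appendix A.

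### 5.2. Asymptotic Optimality

**Theorem 1.** *There is an absolute constant $K$ such that, for all lead times, costs and finite-mean demand distributions,*
$$\frac{C^P}{C^*}\le1+K\Big(1+\frac hp\Big)\min\{1,\kappa\}^{1/7},\qquad\kappa=\frac{h+c}{hl}.$$

*Proof.* Fix a benchmark, and choose the unit of demand so that $3C=\min\{h,p\}$. Then $c\lambda\le h$, $\bar y\le1$, and $w_l(\lambda)\le1$ by Lemma 2(b). Since $h\le3(1+h/p)C$, it suffices to prove that $C^P\le C+Kh\min\{1,\kappa\}^{1/7}$.

*Step 1: a constant factor.* Choosing $S^e$ to minimize $G$ gives $C^P\le C+hV+c\Lambda(V)$. If $c\le hl$, Lemma 3(a) with $\theta=\lambda$ gives $c\Lambda(1)\le Kh$.

If $c>hl$, then $l\lambda\le1$ and $\sigma_l=2E(\mathbf X^l)^-\le2(w_l(\lambda)+l\lambda)\le4$. Lemmas 3(b) and 1(b) give
$$c\Lambda(3+5\sigma_l)\le4\big(c\lambda+(c/l)\langle Y^-\rangle\big)\le4C.$$
In both cases $C^P\le C+Kh$. We may now assume that $\kappa$ is below a small absolute constant.

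*Step 2: choice of the target.* Put
$$\varepsilon=\kappa^{1/7},\quad\eta=\varepsilon^{5/2},\quad\delta=\varepsilon h/c,\quad\theta=\lambda+\delta\le2h/c,\quad V=w_l(\theta)+\eta.$$
Lemma 4 applies, because $\varepsilon^6l=(1+c/h)/\varepsilon$. By Lemma 3(a),
$$\Lambda(V)\le\theta+v,\qquad v=K\varepsilon^{7/2}h/c=K\eta\delta.\tag{7}$$

*Step 3: the overshoot is close to $W_l$.* In the stationary PEIP system let $x_t=a_t+\theta$, so that $Ex_t\ge-v$. Fix $t$ and realize the walk as $S_k=-X(t-k,t]-k\theta$ for $k\le l$. It is independent of $\mathcal F_{t-l}$, which determines every $x_u$ with $u\le t$. The overshoot recursion gives
$$O_t\ge x(t-k,t]+S_k,\qquad0\le k\le l.\tag{8}$$

Take $J$ and $m$ from Lemma 4, and $r_t$ from Lemma 5. For $0\le i\le m$, apply (8) at $k=i+J'$, where $J'$ is the index $J$ of the shifted walk $(S_{i+j}-S_i)_j$. Taking $E_{t-l}$ gives
$$x(t-i,t]+r_{t-i}\le V-ES_J+i\theta\le K\eta+i\theta.$$
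The left side has mean at least $-(i+1/\delta)v$. A variable $\zeta\le b$ with $b\ge0$ satisfies $E|\zeta|\le2b-E\zeta$. The left side thus has $L^1$ norm at most $K(\eta+ih/c)$. With $s=\lceil\eta c/h\rceil\le m$, we conclude that
$$E|r_t|\le K\eta,\qquad E\big|x(t-i,t]\big|\le K\eta\quad(0\le i<s).\tag{9}$$

By (9) and stationarity, rounding $k$ up to a multiple of $s$ changes $x(t-k,t]$ by at most $K\eta$ in $L^1$. Apply Lemma 5 to the sums of $x$ over consecutive blocks of length $s$, with the index $\lceil J/s\rceil$. This index has non-increasing probabilities on the positive integers, and it is at most $\lceil l/s\rceil\le3/(\eta\kappa)$. We obtain $E|x(t-J,t]|\le K\eta\log^2(1/\varepsilon)$. Using (8) at $k=J$,
$$E|O_t-W_l|=\eta+2E(W_l-O_t)^+\le\eta+2E(W_l-S_J)+2E\big|x(t-J,t]\big|\le K\eta\log^2(1/\varepsilon).\tag{10}$$

*Step 4: costs.* Let $y^*$ minimize $EG(y+W_l)$. Then
$$0\le EG'_+(y^*+W_l)\le G'_+(y^*+\varepsilon)P(W_l\le\varepsilon)+h.$$
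By Lemma 4(a), $G$ is therefore $(10h/\varepsilon)$-Lipschitz on $[y^*+\varepsilon,\infty)$, however large $p$ is. Take $S^e=y^*+\varepsilon$. By (7) and (10),
$$C^P\le c\lambda+EG(y^*+W_l)+c(\delta+v)+h\varepsilon+Kh\varepsilon^{3/2}\log^2(1/\varepsilon).$$
Lemma 2(a) and (2) bound the right side by $C+Kh\varepsilon$. ∎

## 6. Asymptotic Optimality in the High Service Regime

### 6.1. A Non-Asymptotic Bound

The key step shows that PEIP can match the expediting and backlog of any benchmark, using an extra stock that does not depend on the costs.

**Proposition 3.** *For every benchmark and every $y\in\mathbb R$,*
$$\Lambda\big((\bar y-y)^++28\sigma_l\big)\le\lambda+\langle(y-Y)^+\rangle.$$

*Proof.* We use the benchmark only through (1), so we may translate it and take $y=0$. Put $b=\bar y^++26\sigma_l$. For an interval $I$, let $\Phi(I)$ be the maximum of $\sum_i[X(I_i)-b]$ over families of disjoint subintervals of length at most $l$. Apply Proposition 1 with $f(k)=b\lceil k/l\rceil$, and cut each interval of length $k$ into $\lceil k/l\rceil$ such pieces. With (3), this gives
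$$\Lambda(b+2\sigma_l)\le\liminf_{T\to\infty}E\Phi(0,T]/T.\tag{11}$$

Let $R$ be the largest sum of $X$ over a possibly empty subinterval of $(0,l]$. By (3), $ER\le4\sigma_l$, so $P(R>b)\le\frac12$. Let $\tau$ be the first time at which a subinterval with sum above $b$ ends. In any disjoint family, at most one interval with sum above $b$ meets $(0,\tau]$. Hence $\Phi(0,l]\le R+\mathbf 1\{\tau\le l\}\Phi(\tau,\tau+l]$, which gives $E\Phi(0,l]\le8\sigma_l$.

Next, let $M_s=\max_{0\le k\le l}X(s,s+k]$. Scan $s=T-1,\dots,0$ backward in time. Mark $s$ if $M_s>b$ and no point of $(s,s+l)$ is marked, and let $\mathcal S$ be the set of marks. Marks are at least $l$ apart, and the event $\{s\in\mathcal S\}$ depends only on demands after $s$.

Every interval $(s',u]$ that contributes positively to $\Phi(0,T]$ has $s'\in(s-l,s]$ for some mark $s$. For a given mark, at most one of these intervals extends beyond $s$, and the others lie in $(s-l,s]$. Therefore
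$$\Phi(0,T]\le\sum_{s\in\mathcal S}\Big(M_s-b+\max_{0\le k<l}X(s-k,s]+\Phi(s-l,s]\Big).$$
The last two terms are independent of $\{s\in\mathcal S\}$ and have total mean at most $10\sigma_l$.

We now replace $M_s$ by $X(s,s+l]$. For $s$ in the block $[il,(i+1)l)$, the difference is at most $R_i$, the largest sum of $-X$ over a possibly empty subinterval of $(il,(i+2)l]$. By (3), $ER_i\le8\sigma_l$. The block contains at most one mark, and only on the event $\mathcal E_i$ that $M_s>b$ for some $s<T$ in the block. This event is increasing in the demands while $R_i$ is decreasing, so $E[R_i;\mathcal E_i]\le8\sigma_lP(\mathcal E_i)$. On $\mathcal E_i$ there is a mark in this block or the next, so $\sum_iP(\mathcal E_i)\le2E|\mathcal S|$. The replacement thus costs at most $16\sigma_lE|\mathcal S|$, and
$$E\Phi(0,T]\le E\sum_{s\in\mathcal S}X(s,s+l]-\bar y^+E|\mathcal S|.\tag{12}$$

Finally, apply the marking to the demands after period $t$, and substitute (1) for the benchmark. A mark at $s$ is independent of $Z_s$, we have $EZ_s\le EY_{s+l}$, and the marked windows are disjoint. So
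$$E\sum_{s\in\mathcal S}X(s,s+l]\le\sum_{j=0}^{T-1}\Big(P(j\in\mathcal S)\,EY_{t+j+l}+EY^-_{t+j+l}\Big)+Ee(t,t+T+l].$$
Averaging over $t$ and using (12) gives $E\Phi(0,T]\le T\langle Y^-\rangle+(T+l)\lambda$. Now apply (11). ∎

**Theorem 2.** *Let $c\le p$ and $\sigma=\sigma_{l^r+1}$. For all lead times and finite-mean demand distributions,*
$$C^P-C^*\le33h\sigma+4\sqrt{(l^e+1)\,\frac{h+p}c\,h\sigma C^*}.$$

*Proof.* Fix a benchmark and $y_0\ge4\sigma$, and put $\pi=P(\mathbf X^n>y_0)\le\frac18$. Write $G(y)=hy+(h+p)[\phi_1(y)+\phi_2(y)]$, where
$$\phi_1(y)=E[(\mathbf X^n-y)^+;\mathbf X^n>y_0],\qquad\phi_2(y)=E[(\mathbf X^n-y)^+;\mathbf X^n\le y_0].$$
The function $\phi_1$ is convex, non-increasing and $\pi$-Lipschitz. The function $\phi_2$ vanishes on $[y_0,\infty)$. Since $E[\mathbf X^n\mid\mathbf X^n\le y_0]\ge-\sigma$, Jensen's inequality gives $\phi_2(y)\ge(1-\pi)(-\sigma-y)^+$. With $B=\langle(-\sigma-Y)^+\rangle$, (2) yields
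$$C\ge c\lambda+h\bar y+(h+p)\big[\langle\phi_1(Y)\rangle+(1-\pi)B\big],\qquad C\ge c\lambda+pB.\tag{13}$$

Take $S^e=y_0$ and $V=(\bar y+\sigma)^++28\sigma_l\le\bar y+B+29\sigma$. Proposition 3 and $c\le p$ give
$$c\Lambda(V)\le c\lambda+pB.\tag{14}$$
As $y_0+V\ge\bar y$, the two parts of Lemma 1 give $E\phi_1(y_0+O_t)\le\langle\phi_1(Y)\rangle+\pi l\lambda$. Adding up the costs and using (13),
$$C^P-C\le h(y_0+29\sigma)+(h+p)\pi(l\lambda+B)\le h(y_0+29\sigma)+\frac{h+p}c\,\pi lC.\tag{15}$$

To bound $\pi l$, consider $j=\lceil l/n\rceil$ consecutive blocks of $n$ periods. If some block sum of $X$ exceeds $y_0$, then $\max_{k\le l+n}|\mathbf X^k|>y_0/2$. Doob's inequality gives
$$e^{-j\pi}\ge(1-\pi)^j\ge1-2\sigma/y_0\ge e^{-4\sigma/y_0},$$
so $\pi l\le4n\sigma/y_0$. Choose $y_0=4\sigma+2\sqrt{n(h+p)\sigma C/(ch)}$ in (15), and let $C\downarrow C^*$. ∎

### 6.2. Asymptotic Optimality

Recall that an unbounded $D$ is subexponential if $P(\mathbf D^k>x)\sim kP(D>x)$ as $x\to\infty$ for every $k$. Pareto distributions are subexponential, and they violate the mean residual life condition.

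**Theorem 3.** *Fix $h$, $l^e$, the ratio $c/p$, and a demand distribution with finite mean.*

*(a) If $c/p\le1$, then $C^P/C^*\to1$ along every sequence of pairs $(c,l)$ with $c/l\to\infty$.*

*(b) If $D$ is subexponential and $l>c/p$ is fixed, then $C^P/C^*\to1$ as $c\to\infty$.*

*Proof.* Passing to subsequences, we may assume that $l$ is constant or tends to infinity. If $l$ is constant and $D$ is bounded, the claim is Theorem 3 of Moradi et al. (2026). We show that $C^*/\sigma_l\to\infty$ in all other cases.

If not, then along a subsequence there are benchmarks with $C\le hM\sigma_l$ for a constant $M$. Then $\bar y\le M\sigma_l$, and Lemma 1(b) gives
$$E(\mathbf X^l/\sigma_l-M)^+\le\frac{\langle Y^-\rangle+l\lambda}{\sigma_l}\le\frac{lC}{c\sigma_l}\to0.\tag{16}$$
For constant $l$, this contradicts the unboundedness of $D$.

Now let $l\to\infty$. Since $X_t\ge-\mu$, repeated stopping and (3) give $P(\mathbf X^l<-j(4\sigma_l+\mu))\le2^{-j}$ for $j\ge1$. Together with (16), this makes $\mathbf X^l/\sigma_l$ uniformly integrable. A subsequential weak limit $\zeta$ thus has $E\zeta=0$, $E|\zeta|=1$ and $\zeta\le M$. It is a limit of row sums of a null array with entries at least $-\mu/\sigma_l\to0$. So it is infinitely divisible, with no Lévy mass on the negative half-line. Such a law is either degenerate or unbounded above (Sato 1999, Theorem 24.7), a contradiction.

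Since $\sigma\le(n+1)\sigma_l$, part (a) now follows from Theorem 2.

For (b), note that (11) holds for every $b\ge0$. For $|I|\le l$, convexity gives
$$X(I)-b\le(D(I)-b)^+\le\sum_{t\in I}\big[(D(t-l,t]-b)^+-(D(t-l,t-1]-b)^+\big].$$
Hence $\Lambda(b+2\sigma_l)\le E(\mathbf D^l-b)^+-E(\mathbf D^{l-1}-b)^+$. Fix $\varepsilon>0$. By subexponentiality, there is a $b_0\ge0$ such that this difference is at most $(1+\varepsilon)E(\mathbf D^l-b)^+/l$ for all $b\ge b_0$.

Take $b=(\bar y+\sigma)^++l\mu+b_0$ and $V=b+2\sigma_l$. By Lemma 1(b),
$$c\Lambda(V)\le(1+\varepsilon)c(\lambda+B/l)\le c\lambda+pB+\varepsilon C.$$
This replaces (14), the only step in the proof of Theorem 2 that needed $c\le p$. So (15) holds with the additional terms $\varepsilon C+h(l\mu+b_0)$. Recall that $C^*\to\infty$. Let $c\to\infty$, then $y_0\to\infty$, and then $\varepsilon\downarrow0$. ∎

The restriction $c\le p$ in part (a) cannot be relaxed within the dual-sourcing range.

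**Theorem 4.** *There is a demand distribution with $Ee^{D/2}<\infty$ such that, for all fixed $h$, $l^e$ and $l\ge2$, and every fixed ratio $c/p\in(1,l)$,*
$$\limsup_{p\to\infty}C^P/C^*>1.$$

When $c>p$, it is wasteful to expedite against a shortage that a regular order is about to clear. An order-up-to rule cannot tell such a shortage from a long one. Appendix B gives the construction.

## 7. Concluding Remarks

For a fixed ratio $c/p\le1$ and any finite-mean demand, Theorems 1 and 3 show that PEIP is asymptotically optimal as $c\to\infty$ whenever $c/l$ tends to zero or to infinity. When $c/l$ has a positive finite limit, we prove only a constant factor. We do not claim that the exponent $1/7$ is best possible. Theorem 4 suggests studying, for $c>p$, expediting rules that also count regular orders due shortly after the expedited lead time.

## Appendix A. Proof of Lemma 5

Conditioning on $J\ge1$ divides both sides by $P(J\ge1)$, so assume $J\ge1$. By monotonicity, $J$ is uniform on $\{1,\dots,Z\}$ for some random $Z\le L$. Then $r$ is obtained from $x$ by the filter with generating function $F(z)=\sum_jP(J>j)z^j=EF_Z(z)$, where
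$$F_m(z)=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)z^j=\frac1{1-z}-\frac{z(1-z^m)}{m(1-z)^2}.$$
For $z=e^{i\omega}$ with $0<\omega\le\pi$,
$$F_m(z)=\frac12+\frac{1-\cos m\omega+i(m\sin\omega-\sin m\omega)}{4m\sin^2(\omega/2)}.$$

The real part is at least $\frac12$, so $F$ has no zeros in the closed unit disc. The imaginary part is non-negative, and the two parts sum to at least $\min\{m,1/\omega\}/K$. To see this, use the real part when $m\omega\le\pi$ or $\omega>\pi/2$, and the imaginary part otherwise. Differentiating the sum when $m\omega\le1$, and the closed form otherwise, gives $|F_m'(z)|\le K\min\{m,1/\omega\}^2$. With $\psi(y)=E\min\{Z,y\}$, it follows that
$$|F(z)|\ge\psi(1/\omega)/K,\qquad|F'(z)/F(z)|\le K\min\{L,1/\omega\}.$$

Fix $1\le k\le L$, and put $q=1-1/k$ and $H(z)=1/[(1-qz)F(z)]$. We have $|1-qz|^{-1}\le K\min\{k,1/\omega\}$. Both $\psi(y)$ and $y/\psi(y)$ are non-decreasing, so
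$$|H(z)|\le\frac{Kk}{\psi(k)},\qquad|H'(z)|\le\frac{Kk}{\psi(k)}\min\{L,1/\omega\}.$$

Hardy's inequality states that $\sum_j|u_j|/(j+1)\le\frac12\int_{-\pi}^\pi|u(e^{i\omega})|\,d\omega$ for $u=\sum_ju_jz^j$ analytic on the closed disc. Apply it to $H'$, and note that $H(0)=1\le k/\psi(k)$. The coefficients of $H$ then have $\ell^1$ norm at most $Kk\log(2L)/\psi(k)$.

The polynomial $Q(z)=(1-qz)(1+z+\dots+z^{k-1})$ has $\ell^1$ norm at most 3, and the filter $QH$ maps $r_t$ to $x(t-k,t]$. Thus
$$E\big|x(t-k,t]\big|\le K\log(2L)\frac k{\psi(k)}E|r_t|.$$
For $2^j\le k<2^{j+1}$ we have $\psi(k)\ge2^jP(J\ge2^j)$. Each dyadic range therefore contributes at most 2 to $E[J/\psi(J)]$. Averaging over $k=J$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

Let $x_k=k!$ for $k\ge3$. Put $P(D=x)=e^{-x}$ for $x\in\{x_k,2x_k:k\ge3\}$, and place the remaining mass at zero. Normalize $h=1$, write $\varrho=c/p$, and define
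$$A_0=\sum_{j=1}^{l+n}j,\qquad A_1=\sum_{j=1}^nj+l(n+\varrho),\qquad A_*=\sum_{j=1}^{l+n}\min\{j,n+\varrho\}.$$
Since $1<\varrho<l$, we have $A_*<A:=\min\{A_0,A_1\}$. We take $p=e^{2x_k}/A$ and let $k\to\infty$.

By (1), net inventory at the end of period $u$ is
$$Z_{u-l-n}-X(u-l-n,u]+e(u-l-n,u-n].\tag{17}$$
An *incident of duration $j$* occurs at $t$ in either of two cases: $j=l+n$ and $D_t=2x_k$, or $1\le j<l+n$ and $D_t=D_{t-(l+n-j)}=x_k$. Its $2x_k$ units of demand all enter (17) exactly when $t\le u<t+j$. Call the incident *isolated* if all other demands within $3(l+n)$ periods of $t$ are at most $2x_{k-1}=o(x_k)$. For each $j$, an isolated incident has probability $(1+o(1))e^{-2x_k}$.

*Upper bound on $C^*$.* Keep net inventory plus all outstanding orders at $x_k+2(l+n)x_{k-1}$ by reordering each demand at once. Use the regular supplier, except that $x_k$ units are expedited at an incident of duration $j>n+\varrho$.

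The holding cost is at most $(1+o(1))x_k$. A backlog requires an incident or a demand above $2x_k$. An isolated incident costs at most $px_k\min\{j,n+\varrho\}$. Other incidents and larger demands contribute $p\,O(x_ke^{-3x_k}+x_{k+1}e^{-x_{k+1}})=o(x_k)$ per period. Hence
$$C^*\le(1+A_*/A+o(1))x_k.$$

*Lower bound on $C^P$.* Suppose that, along a subsequence, there are PEIP policies with cost-rate at most $(2-\varepsilon)x_k$. Under PEIP,
$$Z_s=S^e+V-E_se(s,s+l]\in[S^e+V-l\mu,\ S^e+V].$$
Since $O_u\ge0$, with equality when $e_u>0$, (1) gives
$$e(u-l,u]\ge D(u-l,u]-V-l\mu,\qquad e(u-l,u]\le D(u-l,u]-V\quad\text{if }e_u>0.\tag{18}$$

Pass to a further subsequence on which $(S^e+V)/x_k\to z$ and $V/x_k\to v$ in the extended reals. The holding cost is at least $S^e+V$, so $z<2$. If $z<1$ or $v<1$, then by (17) or (18) single demands of size $x_k$ would cost at least a constant times $pe^{-x_k}x_k\gg x_k$ per period. So $z\ge1$ and $v\ge1$.

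Consider an isolated incident of duration $j$ at $t$. By (18), $e_u=o(x_k)$ for $t-l-n<u<t$. The backlog is therefore $(2-z+o(1))x_k$ in each of the first $\min\{j,n\}$ periods.

If $j>n$, then (18) also gives $e_t=((2-v)^++o(1))x_k$, and then $e_u=o(x_k)$ for $t<u<t+l$. Put $\alpha=\min\{1,(2-v)^+/(2-z)\}$. The backlog and expediting costs of the incident are at least
$$px_k\big\{(2-z)[\alpha(n+\varrho)+(1-\alpha)j]-o(1)\big\}.$$
The fraction $\alpha$ does not depend on $j$. Summing over durations and adding the holding cost, the cost-rate is at least
$$x_k\Big\{z+(2-z)\frac{\alpha A_1+(1-\alpha)A_0}A-o(1)\Big\}\ge(2-o(1))x_k,$$
a contradiction. Therefore $\liminf_{k\to\infty}C^P/C^*\ge2/(1+A_*/A)>1$. ∎
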